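# Eliminating the incidence in semiparametric mixture cure models: two subjects per cell suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presmoothing estimates the cure probability of a mixture cure model without a model for the latency. We ask whether the separation can be made in the other direction. We consider cells of two subjects, in which the intercept of the logistic incidence and the censoring distributions change freely from cell to cell. An exact identity removes both. It identifies the within-cell odds ratio and the latency nonparametrically. In the logistic/Cox model it gives $\sqrt n$-consistent, asymptotically normal estimators, without a bandwidth and without an atom at the end of the support. We also show that the efficiency bound for the odds ratio jumps by an explicit amount under arbitrarily rare dropout.

**Keywords:** cure models, incidental parameters, logistic model, matched pairs, survival analysis.

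## 1. Introduction

When part of a population never experiences the event under study, a censored subject may be cured or may have left too early. Mixture cure models describe such data through the incidence, which is the probability of being uncured, and the latency, which is the survival distribution of the uncured. The usual choices are a logistic incidence and a Cox latency, fitted jointly by maximum likelihood [11, 17].

Several methods separate the two components. Musta, Patilea and Van Keilegom [12] estimate each cure probability by a local Kaplan–Meier plateau and fit the logistic model to these values. Their estimator of the incidence therefore does not depend on the latency model; see also [3, 13, 16]. The separation goes one way only, because their estimator of the latency uses the fitted logistic incidence. Their theory also requires finitely many values of the discrete covariates and more than $n^{2/3}$ subjects per kernel window. More flexible incidence models [1, 20] rely on smoothing as well.

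This suggests a question. *Can the level of the incidence be eliminated instead of estimated, and how many subjects must share it?* Call a group of subjects with a common incidence intercept a *cell*. Examples are twins, the two eyes of a patient, or neighbours in a covariate. With cells of bounded size the intercepts are incidental parameters [14]. So are the censoring distributions, if dropout varies between cells.

The classical remedies do not apply. Conditional logistic regression [6] conditions on the number of uncured subjects in the cell, which is not observed. Stratified partial likelihood [9] needs a nuisance that multiplies the hazard. Inverse weighting, used for cure models in [3] and for panel durations in [10], needs an estimable censoring distribution. Work on clustered cure data specifies the dependence within clusters [5, 8, 22] or targets marginal effects [15]. We know of no consistent estimator when the intercept may depend arbitrarily on the covariates and on the censoring times.

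We show that two subjects per cell suffice, and we quantify what the unknown censoring costs. The construction follows the principle of functional differencing [2], which seeks functions whose mean vanishes for every value of the incidental parameter. Here the censoring times are treated as incidental parameters too. The underlying identity is related to the linear equations known for proportional odds models [21], and the indicator instruments come from [7].

Sections 2 and 3 present the model and the estimator. The results are stated in Section 4 and discussed in Section 5. Section 6 contains their proofs.

## 2. Model description

The data consist of $n$ i.i.d. cells of two subjects. Subject $j\in\{1,2\}$ has uncured status $B_j$, latency time $T_{0j}$ and censoring time $C_j\in(0,\infty)$. The survival time $T_j$ equals $T_{0j}$ if $B_j=1$ and is infinite otherwise. We observe
$$
Y_j=T_j\wedge C_j,\qquad \Delta_j=1\{T_j\le C_j\},\qquad W=(X_1,Z_1,A_1,X_2,Z_2,A_2),
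$$
where $X_j\in\mathbb R^p$ and $Z_j\in\mathbb R^q$ are covariates and $A_j\in\{1,\dots,J\}$ is a group label.

Each cell has an unobserved intercept $\alpha\in\mathbb R$. Given $(\alpha,C_1,C_2,W)$, the variables $B_1,B_2,T_{01},T_{02}$ are independent, and
$$
P(B_j=1\mid\alpha,C_1,C_2,W)=\phi_j=\frac1{1+\exp(-\alpha-\gamma_0'X_j)},\tag{1}
$$
$$
P(T_{0j}>t\mid\alpha,C_1,C_2,W)=S_{0j}(t)=\exp\{-\Lambda_{0A_j}(t)e^{\beta_0'Z_j}\}.\tag{2}
$$
We write $F_{0j}=1-S_{0j}$. The latency is carried by $[0,\tau_0]$, with $\tau_0$ unknown.

The law $Q$ of $(\alpha,C_1,C_2,W)$ is not modelled. In particular, cells with a poor prognosis may drop out earlier, so that $T_j$ and $C_j$ may be dependent given the observed covariates.

For $J=1$, (2) is the Cox model. For $q=0$, the latency is unrestricted in each group. The *two-arm design* is the case $X_1=1$, $X_2=0$, $A_j=j$, $q=0$. Variables without an index, such as $(Y,\Delta,A,Z)$, refer to a member of the cell chosen at random.

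## 3. A pairwise estimation approach

*Step 1.* For $\theta=(\vartheta,\Lambda)$, with $\vartheta=(\gamma,\beta)$ and $\Lambda=(\Lambda_1,\dots,\Lambda_J)$, let $S_j$ be the corresponding survival function in (2). Define
$$
N_j(s)=\Delta_j1\{Y_j\le s\},\qquad U_j(s)=1-S_j(Y_j\wedge s)-N_j(s)S_j(Y_j).
$$

**Lemma 1.** *At $\theta=\theta_0$,*
$$
\begin{aligned}
E[N_j(s)\mid\alpha,C_1,C_2,W]&=\phi_j\,F_{0j}(s\wedge C_j),\\
E[U_j(s)\mid\alpha,C_1,C_2,W]&=(1-\phi_j)\,F_{0j}(s\wedge C_j),
\end{aligned}
$$
*provided that $F_{0j}$ is continuous.*

*Proof.* The first formula is immediate. If $B_j=0$, then $U_j(s)=F_{0j}(s\wedge C_j)$. If $B_j=1$, then $1-S_{0j}(Y_j\wedge s)$ and $N_j(s)S_{0j}(Y_j)$ both have conditional mean $\int_0^{s\wedge C_j}S_{0j}\,dF_{0j}$. ∎

Thus $N_j$ and $U_j$ stand in for $B_j$ and $1-B_j$, and censoring multiplies their means by the same factor. Put $\rho_j=e^{\gamma'X_j}/(e^{\gamma'X_1}+e^{\gamma'X_2})$, with true value $\rho_{0j}$, and
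$$
\psi_\theta(s,t)=\rho_1U_1(s)N_2(t)-\rho_2N_1(s)U_2(t).
$$
By (1), $\rho_{01}(1-\phi_1)\phi_2=\rho_{02}\phi_1(1-\phi_2)$. Hence, for all $s$ and $t$,
$$
E[\psi_{\theta_0}(s,t)\mid\alpha,C_1,C_2,W]=0.\tag{3}
$$

*Step 2.* Let $\nu_n$ be the empirical law of the $2n$ follow-up times, and let $\Phi$ be the standard normal law in the dimension of $W$. Define
$$
\Psi_n(\theta)(s,t,u)=\frac1n\sum_{i=1}^n\psi_{\theta,i}(s,t)1\{W_i\le u\},\qquad
\|g\|_n^2=\iiint g^2\,d\nu_n(s)\,d\nu_n(t)\,d\Phi(u).
$$
The estimator $\hat\theta_n=(\hat\vartheta_n,\hat\Lambda_n)$ is any measurable minimizer of $\|\Psi_n(\theta)\|_n$. Here $\vartheta$ ranges over a compact convex set $\mathcal K$, and each $\Lambda_a$ is nondecreasing with $\Lambda_a(0)=0$. We impose the zero-tail constraint $\Lambda_a(\hat\tau_n)=\infty$ at the last observed event time $\hat\tau_n$, as in [12, 17].

The criterion is continuous in $\vartheta$ and in the values of $e^{-\Lambda_a}$ at the observed times, so a minimizer exists. In the two-arm design $\psi_\theta$ is linear in $(\rho_1S_1,\rho_2S_2)$, and the minimization is a convex quadratic programme.

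## 4. Asymptotic results

### 4.1. Identification

An unbiased estimating function can have false zeros. A maximum principle rules them out here, even without the Cox structure.

**Theorem 1.** *Replace $\gamma_0'X_j$ in (1) by an arbitrary function $\eta_j(W)$. Replace (2) by an arbitrary continuous distribution $F_{0j}(\cdot\mid W)$ on $[0,\tau_0]$. Assume that $P(C_1\wedge C_2\ge\tau_0\mid W)>0$ almost surely. Within this model, the law of the observations determines $\eta_1-\eta_2$, $F_{01}$ and $F_{02}$ for almost every $W$.*

With one subject per cell, $\alpha$ absorbs $\gamma_0'X$. Two is therefore the smallest cell size that identifies $\gamma_0$.

### 4.2. Consistency

We return to the model (1)–(2) and use the following conditions.

- **(A1)** The covariates are bounded, and $\vartheta_0$ is an interior point of $\mathcal K$.
- **(A2)** Each $\Lambda_{0a}$ is continuous and strictly increasing on $[0,\tau_0)$, with $\Lambda_{0a}(0)=0$ and $\Lambda_{0a}(\tau_0-)=\infty$.
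- **(A3)** For some $c_0>0$, $P(C_1\wedge C_2\ge\tau_0,\ |\alpha|\le1/c_0\mid W)\ge c_0$ almost surely.
- **(A4)** The matrices $E[(X_1-X_2)(X_1-X_2)']$ and $E[\operatorname{Var}(Z\mid A)]$ are positive definite, and $P(A=a)>0$ for every $a$.
- **(A5)** For some $K<\infty$, almost surely, $P(Y_j\in\cdot\,,\Delta_j=0\mid W)\le K\,P(Y\in\cdot)$ on $[0,\tau_0)$.

Condition (A3) expresses sufficient follow-up. Condition (A5) involves no smoothness, and it is automatic when $W$ takes finitely many values. It also holds when the censoring densities given $(\alpha,W)$ are bounded above and away from zero on $[0,\tau_0]$.

Let $\nu$ be the law of $Y\wedge\tau_0$, and let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$. We measure the distance to $\theta_0$ on the whole support by
$$
d(\theta)=|\vartheta-\vartheta_0|+\sum_a\|\bar S_a^{\Lambda}-\bar S_a^{\Lambda_0}\|_\nu,\qquad
\bar S_a^\Lambda(t)=E\big[1\{A=a\}\exp\{-\Lambda_a(t)e^{\beta_0'Z}\}\big].
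$$

**Theorem 2.** *Under (A1)–(A5), $\sup_{a,t}|e^{-\hat\Lambda_{na}(t)}-e^{-\Lambda_{0a}(t)}|\to0$ in probability, and $d(\hat\theta_n)=O_P(n^{-1/2})$.*

### 4.3. Asymptotic normality

**Theorem 3.** *Under (A1)–(A5),*
$$
\sqrt n(\hat\vartheta_n-\vartheta_0)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_P(1)\xrightarrow{d}N(0,\Sigma).
$$
*The function $\zeta$, defined in (11), is bounded and satisfies $E[\zeta\mid\alpha,C_1,C_2,W]=0$. The matrix $\Sigma=E[\zeta\zeta']$ is positive definite.*

The normality results for the latency in [11, 12] require an atom at $\tau_0$. Theorem 3 covers continuous latencies, whose cumulative hazard is unbounded. The invertibility needed for the expansion is derived from (A1)–(A5).

### 4.4. Samples without cells

The method also applies to ordinary samples with one continuous covariate in the incidence, the case for which the presmoothing conditions are verified in [12].

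Consider $2n$ i.i.d. subjects with a bounded scalar covariate $\xi$, which may be a component of $Z$. Suppose that $B$, $T_0$ and $C$ are independent given the covariates, and that (1)–(2) hold with $\alpha=\alpha(\xi)$ for an unknown function $\alpha(\cdot)$. Sort the subjects by $\xi$, breaking ties by index, and pair consecutive ones. By an *ideal cell* we mean two subjects drawn independently given a common value of $\xi$.

**Corollary 1.** *Assume that the ideal cell satisfies (A1)–(A5). Assume also that the conditional law of the other observed variables given $\xi=x$ is Lipschitz in $x$ for the total variation distance. Then Theorems 2 and 3 hold for the sorted pairs, with the $\zeta$ and $\Sigma$ of the ideal cell.*

For $p=0$, this estimates the latency at the parametric rate without modelling or smoothing the incidence.

### 4.5. The cost of dropout

Consider the two-arm design, and put $\pi_{kl}=P(B_1=k,B_2=l)$ and $\bar\phi_j=P(B_j=1)$. If nobody leaves before $\tau_0$, the cure status is observed. The conditional estimator of $\gamma_0$, which is the log ratio of the two discordant counts, then has asymptotic variance $1/\pi_{10}+1/\pi_{01}$. One might expect to approach this value when dropout is rare. This is not the case.

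Let $\mathcal V$ be the semiparametric variance bound for $\gamma_0$. It is taken relative to the submodels that vary $\gamma$ and multiply $dQ$, $dF_{01}$ and $dF_{02}$ by factors $1+xh$, with $h$ bounded and centred. The limit law of any regular estimator is $N(0,\mathcal V)$ convolved with another law [18, Theorem 25.20].

**Theorem 4.** *Consider the two-arm design under (A2). Suppose that, at the true law, $\alpha,C_1,C_2$ are independent, $\alpha$ has at least three support points, and each $C_j$ gives positive probability to every open subinterval of $(0,\tau_0)$ and to $[\tau_0,\infty)$. Then*
$$
\mathcal V\ \ge\ \mathcal V_0:=\frac1{\pi_{10}}+\frac1{\pi_{01}}+\frac{\pi_{11}}{3\pi_{10}\pi_{01}}\left(\frac{\bar\phi_1}{\bar\phi_2}+\frac{\bar\phi_2}{\bar\phi_1}\right).
$$
*If moreover $\varepsilon=P(C_1\wedge C_2<\tau_0)\le1/2$, then $\mathcal V\le\mathcal V_0+K\varepsilon$, where $K$ depends only on the $\pi_{kl}$.*

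The independence holds at the true law, but the model does not assume it. The theorem shows that $\mathcal V\to\mathcal V_0$ as $\varepsilon\downarrow0$. For $\gamma_0=0$, this limit is the complete-data variance multiplied by $1+\pi_{11}/(3\pi_{10})$. The factor is at least two when at most a quarter of the subjects are cured.

## 5. Discussion

Presmoothing frees the incidence from the latency by estimating cure probabilities from many similar subjects. Freeing the latency from the level of the incidence takes only one similar subject. The same comparison recovers the within-cell odds ratio, so it provides a counterpart of conditional logistic regression for cure models.

The method requires that the latency not depend on $\alpha$ given the covariates. When $X_1\ne X_2$ it also uses the logistic link, whose special role is known for observed binary outcomes [4].

We do not claim that $\hat\vartheta_n$ is efficient, and we have not studied its finite-sample behaviour. In general the criterion need not be convex. Theorem 3 concerns a new estimator, and does not address the question left open in [12] about the normality of the presmoothing estimator without an atom.

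## 6. Appendix

The letter $K$ denotes a generic constant. In Sections 6.1–6.5 we replace $Y_j$ by $Y_j\wedge\tau_0$ and take $s,t\in[0,\tau_0]$. This changes nothing, because all candidate survival functions vanish from $\tau_0$ on. For a pair $v=(v_1,v_2)$ of functions on $[0,\tau_0]$, possibly depending on $W$, put
$$
U_j[v](s)=v_j(0)-v_j(Y_j\wedge s)-N_j(s)v_j(Y_j),
$$
$$
\psi[v](s,t)=U_1[v](s)N_2(t)-N_1(s)U_2[v](t).
$$
Then $\psi[v]$ is linear in $v$, and $\psi_\theta=\psi[v^\theta]$ with $v_j^\theta=\rho_jS_j$.

### 6.1. Proof of Theorem 1

In the following lemma we work in the model of Theorem 1, conditionally on a value of $W$, with $\rho_{0j}=e^{\eta_j}/(e^{\eta_1}+e^{\eta_2})$.

**Lemma 2.** *Let $\mu$ be a finite measure on $(0,\tau_0]$ dominating the laws of $Y_1$ and $Y_2$. Suppose that $E|v_j(Y_j)|<\infty$, that $v_j(\tau_0)=0$, and that $E\psi[v]=0$ holds $\mu\otimes\mu$-a.e. Then there is a number $\lambda$ such that, for $j=1,2$, $v_j=\lambda\rho_{0j}S_{0j}$ at $0$ and $\mu$-a.e.*

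*Proof.* The follow-up condition gives $\mu\{\tau_0\}>0$ and $F_{0j}\ll\mu$. It also shows that $R(s)=E[1\{Y_1\ge s\}\Delta_2]$ is bounded away from zero.

*Regularity.* Taking $t=\tau_0$ gives, for $\mu$-a.e. $s$,
$$
E[\{v_1(0)-v_1(Y_1\wedge s)\}\Delta_2]=\Gamma(s):=E[N_1(s)\{v_1(Y_1)\Delta_2+U_2[v](\tau_0)\}].
$$
The finite signed measure $d\Gamma$ is absolutely continuous with respect to $F_{01}$. The bounded function $v_1^*(s)=v_1(0)-\int_0^sd\Gamma/R$ solves the same equation. Therefore
$$
|v_1-v_1^*|(s)\le K\int_{(0,s)}|v_1-v_1^*|\,dP_{Y_1}\qquad\mu\text{-a.e.},
$$
and Gronwall's inequality yields $v_1=v_1^*$ $\mu$-a.e. The same argument applies to $v_2$.

We may thus replace $v_j$ by $v_j^*$, which leaves the values at $0$ and $\tau_0$ unchanged. The expression in braces in $\Gamma$ is now bounded, so $|d\Gamma|\le K\,dF_{01}$. Hence
$$
v_j(t)=\rho_{0j}\int_t^{\tau_0}\chi_j\,dF_{0j}
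$$
for some bounded functions $\chi_1,\chi_2$.

*Maximum principle.* Let $D_j(x)=\int_x^{\tau_0}\{\chi_j(x)-\chi_j(y)\}\,dF_{0j}(y)$. Since
$$
P(Y_j\ge x\mid\alpha,C_1,C_2)=1\{C_j\ge x\}\{1-\phi_j+\phi_jS_{0j}(x)\},
$$
we have
$$
E[U_j[v](s)\mid\alpha,C_1,C_2]=\rho_{0j}\int_0^{s\wedge C_j}\{(1-\phi_j)\chi_j+\phi_jD_j\}\,dF_{0j}.
$$
By conditional independence, $E\psi[v](s,t)$ is the integral over $[0,s]\times[0,t]$, with respect to $F_{01}\otimes F_{02}$, of
$$
\omega_0(x,y)\{\chi_1(x)-\chi_2(y)\}+\omega_1(x,y)\{\rho_{01}D_1(x)-\rho_{02}D_2(y)\},\tag{4}
$$
where
$$
\omega_0=E[\rho_{01}(1-\phi_1)\phi_2\,1\{C_1\ge x,C_2\ge y\}],\qquad
\omega_1=E[\phi_1\phi_2\,1\{C_1\ge x,C_2\ge y\}].
$$
Note that $\omega_0\ge\omega_0(\tau_0,\tau_0)>0$ and $0\le\omega_1\le1$. The integral is continuous in $(F_{01}(s),F_{02}(t))$ and vanishes almost everywhere, hence everywhere. So (4) vanishes $F_{01}\otimes F_{02}$-a.e.

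Fix $\epsilon>0$. On a product set of positive measure, $\chi_1(x)>\operatorname{ess\,sup}\chi_1-\epsilon$ and $\chi_2(y)<\operatorname{ess\,inf}\chi_2+\epsilon$. On that set $D_1(x)\ge-\epsilon$ and $D_2(y)\le\epsilon$, so
$$
\operatorname{ess\,sup}\chi_1-\operatorname{ess\,inf}\chi_2\le2\epsilon+\epsilon/\omega_0(\tau_0,\tau_0).
$$
Hence $\operatorname{ess\,sup}\chi_1\le\operatorname{ess\,inf}\chi_2$. By symmetry, $\operatorname{ess\,sup}\chi_2\le\operatorname{ess\,inf}\chi_1$. Both functions therefore equal the same constant. ∎

Now let a second model, with weights $\tilde\rho_j$ and latencies $\tilde S_j$, generate the same observations. Its latency has the same null sets as the law of the uncensored times, so $\tilde S_j(\tau_0)=0$. By (3) in the second model, $v_j=\tilde\rho_j\tilde S_j$ satisfies the hypotheses of Lemma 2 for almost every $W$. Adding the values at $0$ gives $\lambda=1$. Thus $\tilde\rho_j=\rho_{0j}$. Taking a measure $\mu$ that also dominates Lebesgue measure, continuity gives $\tilde S_j=S_{0j}$. ∎

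### 6.2. Stability of the moment condition

Assume (A1)–(A5). Let $\Theta$ be the set of $\theta$ with $\vartheta\in\mathcal K$ and with each $\Lambda_a$ nondecreasing, $\Lambda_a(0)=0$ and $\Lambda_a(\tau_0)=\infty$. It contains $\hat\theta_n$. We write $\theta\to\theta_0$ when $\vartheta\to\vartheta_0$ and $e^{-\Lambda_a}\to e^{-\Lambda_{0a}}$ uniformly.

By (A2) and (A3), $\nu$ has full support, $\nu\{\tau_0\}>0$ and
$$
|d\bar S_a^{\Lambda_0}|\le K\,d\nu.\tag{5}
$$
Together with (A5), this shows that $\nu$ dominates the law of $Y_j$ given $W$.

Put $r_j=e^{\beta_0'Z_j}$ and
$$
f_a=\bar S_a^\Lambda-\bar S_a^{\Lambda_0},\qquad f=\sum_a|f_a|,\qquad
\delta_j(t)=e^{-\Lambda_{A_j}(t)r_j}-e^{-\Lambda_{0A_j}(t)r_j}.
$$
The sign of $\delta_j(t)$ depends only on $(t,A_j)$. Writing $e=v^\theta-v^{\theta_0}$, we therefore have
$$
E|\delta_1(t)|+E|\delta_2(t)|=2f(t),\qquad |e_j-\rho_{0j}\delta_j|\le K|\vartheta-\vartheta_0|.\tag{6}
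$$
Let $\Pi_j$ be the sum of $\nu\otimes P_W$ and the law of $(Y_j,W)$.

**Lemma 3.** *For $\tau<\tau_0$ and $\theta\in\Theta$,*
$$
|\delta_j|\le K_\tau f\ \text{ on }[0,\tau],\qquad \int_{t>\tau}|\delta_j|\,d\Pi_j\le\epsilon(\tau)\,d(\theta),
$$
*where $\epsilon(\tau)\to0$ as $\tau\uparrow\tau_0$. The functions $e_j/d(\theta)$, for $\theta\ne\theta_0$, are uniformly integrable with respect to $\Pi_j$.*

*Proof.* Let $\underline r_a$ be the essential infimum of $r$ on $\{A=a\}$, and let $m_a(x)=E[1\{A=a\}re^{-xr}]$. Then $m_a(x)\ge K^{-1}e^{-5x\underline r_a/4}$. Hence $re^{-xr}\le Ke^{x\underline r_a/4}m_a(x)$ on $\{A=a\}$.

On $\{A_j=a\}$, the quantities $|\delta_j|$ and $|f_a|$ are the integrals of $r_je^{-xr_j}$ and $m_a(x)$ between $\Lambda_a$ and $\Lambda_{0a}$. Replacing $\Lambda_a$ by $\Lambda_a\wedge(\Lambda_{0a}+1)$ reduces the first integral by at most a constant factor. Therefore
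$$
|\delta_j|\le Kg_a|f_a|,\qquad g_a=e^{\underline r_a\Lambda_{0a}/4}.
$$
This gives the first claim.

The uncensored part of the law of $(Y_j,W)$ contributes at most $K\sum_a\int_\tau^{\tau_0}g_a|f_a|\,|d\bar S_a^{\Lambda_0}|$ to the tail integral. Moreover,
$$
\int g_a^2\,|d\bar S_a^{\Lambda_0}|=\int_0^\infty e^{x\underline r_a/2}m_a(x)\,dx<\infty.
$$
By (A5), (6) and $\delta_j(\tau_0)=0$, the rest of $\Pi_j$ contributes at most $K\int_{(\tau,\tau_0)}f\,d\nu$. The second claim follows from the Cauchy–Schwarz inequality and (5).

Finally, the time marginal of $\Pi_j$ is at most $3\nu$. So $e_j/d(\theta)$ is the sum of a function bounded in $L_2(\Pi_j)$, uniformly in $\theta$, and one of $L_1$ norm at most $\epsilon(\tau)$. This proves uniform integrability. ∎

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu\otimes\nu\otimes\Phi)$, and let $\|\cdot\|_1$ be the corresponding $L_1$ norm. Put
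$$
\mathcal Lv(s,t,u)=E[\psi[v](s,t)1\{W\le u\}],\qquad \Psi(\theta)=\mathcal Lv^\theta=\mathcal Le.
$$
Splitting $e_j(Y_j\wedge s)$ according to whether $Y_j\ge s$ gives
$$
\begin{aligned}
\mathcal Le={}&-E[e_1(s)1\{Y_1\ge s\}N_2(t)1\{W\le u\}]\\
&+E[e_2(t)1\{Y_2\ge t\}N_1(s)1\{W\le u\}]+\mathcal Re.
\end{aligned}\tag{7}
$$
Here $\mathcal Re$ is a sum of four terms of the form $E[e_j(0)g]$ or $E[e_j(Y_j)g]$. As $(s,t,u)$ varies, $g$ ranges over a class that is uniformly bounded and totally bounded in $L_1(P)$.

Set $\kappa(\theta)=|\vartheta-\vartheta_0|+\sup|\mathcal Re|$. Lemma 3 and (6) give
$$
\|\Psi(\theta)\|+\kappa(\theta)\le Kd(\theta).\tag{8}
$$

**Lemma 4.** *The following statements hold on $\Theta$.*

1. *If $\|\Psi(\theta_k)\|_1\to0$, then $\theta_k\to\theta_0$.*
2. *For each $\epsilon>0$ there is a $K_\epsilon$ such that $\kappa(\theta)\le\epsilon d(\theta)+K_\epsilon\|\Psi(\theta)\|_1$.*
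3. *For every $s$,*
$$
f(s)\le K\kappa(\theta)+K\int\{|\Psi(\theta)(s,\tau_0,u)|+|\Psi(\theta)(\tau_0,s,u)|\}\,d\Phi(u).
$$
4. *We have $d(\theta)\le K\|\Psi(\theta)\|$.*

*Proof.* Suppose that $v_j\in L_1(\Pi_j)$, that $v_j(0)$ is bounded, that $v_j(\tau_0)=0$, and that $\mathcal Lv=0$ a.e. By right-continuity in $u$ and Fubini's theorem, Lemma 2 applies for almost every $W$, with $\mu=\nu$. Hence
$$
v=\{v_1(0)+v_2(0)\}\,v^{\theta_0}\quad\text{at $0$ and $\nu$-a.e., almost surely.}\tag{9}
$$

*Part 1.* By Helly's theorem, any subsequence has a further subsequence converging pointwise to some $\theta^*\in\Theta$. Dominated convergence gives $\Psi(\theta^*)=0$ a.e., and (9) gives $v^{\theta^*}=v^{\theta_0}$.

The value at $0$ and (A4) yield $\gamma^*=\gamma_0$. The value at a suitable $t\in(0,\tau_0)$ shows that $(\beta^*-\beta_0)'Z$ is a function of $A$, so $\beta^*=\beta_0$. Thus $\Lambda^*=\Lambda_0$ on a dense set, and hence everywhere. Pointwise convergence of monotone functions to the continuous limit $e^{-\Lambda_{0a}}$ is uniform.

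*Part 2.* If the claim fails, there are $\theta_k$ with $\kappa(\theta_k)>\epsilon d_k+k\|\Psi(\theta_k)\|_1$, where $d_k=d(\theta_k)$. By (8), $d_k>0$ and $\|\Psi(\theta_k)\|_1/d_k\to0$. As $d_k$ is bounded, Part 1 gives $\theta_k\to\theta_0$.

By Lemma 3 and the Dunford–Pettis theorem, we may assume that $e_{kj}/d_k\to h_j$ weakly in $L_1(\Pi_j)$, with $h_j(\tau_0)=0$. We may also assume that $(\vartheta_k-\vartheta_0)/d_k\to(c_\gamma,c_\beta)$. The values at $0$ then converge uniformly, to
$$
h_1(0)=-h_2(0)=\rho_{01}\rho_{02}(X_1-X_2)'c_\gamma.
$$
The operator $\mathcal L$ is bounded into $L_1$, hence weakly continuous. So $\mathcal Lh=0$, and (9) gives $h=0$. In particular $c_\gamma=0$.

It follows that $\mathcal Re_k/d_k\to0$ pointwise. The convergence is uniform, by uniform integrability and the total boundedness of the class of functions $g$.

It remains to show that $c_\beta=0$. Uniformly on a compact interval $I\subset(0,\tau_0)$,
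$$
e_{kj}=-\rho_{0j}S_{0j}r_j\Lambda_{0A_j}\Big\{(\beta_k-\beta_0)'Z_j+\log\frac{\Lambda_{kA_j}}{\Lambda_{0A_j}}\Big\}\{1+o(1)\}+o(d_k),
$$
and $|\log(\Lambda_{ka}/\Lambda_{0a})|\le K|f_{ka}|$. Divide by $d_k\rho_{0j}S_{0j}r_j\Lambda_{0A_j}$, integrate over $I$ with respect to $\nu$, and pass to the weak limit along a subsequence. This shows that $c_\beta'Z$ is a function of $A$, so $c_\beta=0$. Hence $\kappa(\theta_k)/d_k\to0$, a contradiction.

*Part 3.* At $t=\tau_0$ the second term of (7) vanishes. Since the covariates are bounded, $1\{W\le u\}=1\{A_1\le a\}$ for all $u$ in a set of positive $\Phi$-measure. Averaging over these sets and taking differences in $a$ bounds
$$
\big|E[e_1(s)1\{Y_1\ge s\}\Delta_21\{A_1=a\}]\big|
$$
by the right-hand side of the claim. By (6), we may replace $e_1$ by $\rho_{01}\delta_1$, which has constant sign on $\{A_1=a\}$. By (A3), $E[1\{Y_1\ge s\}\Delta_2\mid W]$ is bounded away from zero. This bounds $E|\delta_1(s)|$, and $E|\delta_2(s)|$ is treated symmetrically.

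*Part 4.* Since $\nu\{\tau_0\}>0$, Part 3 gives $d(\theta)\le K\kappa(\theta)+K\|\Psi(\theta)\|$. Apply Part 2 with $\epsilon=1/(2K)$. ∎

### 6.3. Proof of Theorem 2

Monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy $O(1/\epsilon)$ [19, Theorem 2.7.5]. If $\underline r$ is a positive lower bound for all $e^{\beta'Z_j}$, then $S_j$ is a Lipschitz function of $\beta$ and of the monotone function $e^{-\underline r\Lambda_{A_j}}$. Hence the functions $\psi_\theta(s,t)1\{W\le u\}$ form a bounded Donsker class. So do the functions on $[0,\tau_0]$ whose supremum and variation are bounded by a given constant. This gives two facts.

- **(E1)** We have $\sup_{\Theta}\|\Psi_n(\theta)-\Psi(\theta)\|_\infty=O_P(n^{-1/2})$. If $\theta_n\to\theta_0$ in probability, then $\Psi_n(\theta_n)=\Psi_n(\theta_0)+\Psi(\theta_n)+o_P(n^{-1/2})$ uniformly.
- **(E2)** Let $g_n(s,t,u)$ be random and uniformly bounded, with uniformly bounded variation in $s$ and in $t$ separately. Its integrals with respect to $\nu_n\otimes\nu_n\otimes\Phi$ and $\nu\otimes\nu\otimes\Phi$ differ by $O_P(n^{-1/2})$. They differ by $o_P(n^{-1/2})$ if $\|g_n\|_\infty=o_P(1)$.

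Let $\theta_n^0$ be obtained from $\theta_0$ by making the cumulative hazards infinite from $\hat\tau_n$ on. By (A3),
$$
\|\Psi(\theta_n^0)\|_\infty\le K\sum_a\bar S_a^{\Lambda_0}(\hat\tau_n)\le K\,P(\Delta=1,Y>t)\big|_{t=\hat\tau_n}=O_P(n^{-1/2}).
$$
The last step holds because the corresponding empirical frequency is zero.

Comparing $\hat\theta_n$ with $\theta_n^0$ and using (E1), both $\|\Psi_n(\hat\theta_n)\|_n$ and $\|\Psi(\hat\theta_n)\|_n$ are $O_P(n^{-1/2})$. Applying (E2) to $|\Psi(\hat\theta_n)|$ gives $\|\Psi(\hat\theta_n)\|_1=O_P(n^{-1/2})$. Consistency follows from Lemma 4(1).

Now evaluate $f_a$ at $\hat\theta_n$. Since $\nu_n\{\tau_0\}\to\nu\{\tau_0\}>0$, Lemma 4(3) gives
$$
\|f_a\|_{\nu_n}\le K\kappa(\hat\theta_n)+O_P(n^{-1/2}).
$$
We pass from $\nu_n$ to $\nu$ by monotonicity. The function $f_a|f_a|$ vanishes at $0$ and $\tau_0$, so its variation is twice its total increase. It can increase only through the continuous term $-\bar S_a^{\Lambda_0}$. By (5), the variation of $f_a^2$ is therefore at most
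$$
4\int|f_a|\,|d\bar S_a^{\Lambda_0}|\le K\|f_a\|_\nu.
$$
Let $\epsilon_n=O_P(n^{-1/2})$ be the Kolmogorov distance between $\nu_n$ and $\nu$. Then $\|f_a\|_\nu^2\le\|f_a\|_{\nu_n}^2+K\epsilon_n\|f_a\|_\nu$, so $\|f_a\|_\nu\le\|f_a\|_{\nu_n}+K\epsilon_n$.

Thus $d(\hat\theta_n)\le K\kappa(\hat\theta_n)+O_P(n^{-1/2})$. Lemma 4(2), with $\epsilon=1/(2K)$, completes the proof. ∎

### 6.4. Proof of Theorem 3

*First-order conditions.* Let $c\in\mathbb R^{p+q}$, and let $\ell=(\ell_1,\dots,\ell_J)$ be smooth functions with compact support in $(0,\infty)$, extended by zero at $0$ and $\infty$. Consider the path
$$
x\mapsto\big(\vartheta+xc,\ (\Lambda_a+x\,\ell_a\circ\Lambda_a)_a\big).
$$
For small $|x|$ it preserves monotonicity and the zero-tail constraint. Along the path, $v_j^\theta$ has a uniformly bounded second derivative. Its first derivative at $x=0$ is
$$
\dot v_j^\theta=(c_\gamma'\nabla_\gamma\rho_j)S_j-\rho_jS_je^{\beta'Z_j}\{\Lambda_{A_j}c_\beta'Z_j+\ell_{A_j}(\Lambda_{A_j})\},
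$$
with $0\cdot\infty=0$. This function has uniformly bounded variation in $t$, and it converges uniformly to $\dot v_j^{\theta_0}$ as $\theta\to\theta_0$. Put $\dot\Psi[c,\ell]=\mathcal L\dot v^{\theta_0}$.

By consistency and (E1), applied to difference quotients, the derivative of $\Psi_n$ along the path through $\hat\theta_n$ converges uniformly in probability to $\dot\Psi[c,\ell]$. With probability tending to one, $\hat\vartheta_n$ is an interior point of $\mathcal K$. The first-order condition then gives
$$
\langle\Psi_n(\hat\theta_n),\dot\Psi[c,\ell]\rangle_n=o_P(n^{-1/2}).
$$
Since $\|\Psi_n(\hat\theta_n)\|_\infty=o_P(1)$, (E2) and (E1) turn this into
$$
\langle\Psi_n(\theta_0)+\Psi(\hat\theta_n),g\rangle=o_P(n^{-1/2})\tag{10}
$$
for $g=\dot\Psi[c,\ell]$. The first factor has norm $O_P(n^{-1/2})$, by (8) and Theorem 2. So (10) extends to every $g$ in the closure of the linear space of these functions.

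*Invertibility.* Let $\mathcal T$ be the closure of $\{\dot\Psi[0,\ell]\}$. Define the vector of functions $H$ by letting $c'H$ be the projection of $\dot\Psi[c,0]$ on $\mathcal T^\perp$, and put $M=\langle H,H'\rangle$. Applying Lemma 4(4) along the path through $\theta_0$ gives $|c|\le K\|\dot\Psi[c,\ell]\|$, with $K$ independent of $(c,\ell)$. Taking the infimum over $\ell$ shows that $M$ is positive definite.

*Linearization.* We claim that
$$
\langle H,\Psi(\theta)\rangle=M(\vartheta-\vartheta_0)+o(d(\theta))\qquad\text{as }\theta\to\theta_0.
$$
Write $e_j=\{v_j^{(\vartheta,\Lambda)}-v_j^{(\vartheta_0,\Lambda)}\}+\rho_{0j}\delta_j$. By uniform differentiability, the first term contributes $M(\vartheta-\vartheta_0)+o(|\vartheta-\vartheta_0|)$. We split the second term at a fixed $\tau<\tau_0$.

On $[0,\tau]$ we have $|\Lambda_a-\Lambda_{0a}|\le K_\tau|f_a|$ for $\theta$ near $\theta_0$, and, uniformly,
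$$
\delta_j=-S_{0j}r_j(\Lambda_{A_j}-\Lambda_{0A_j})\{1+o(1)\}.
$$
Consider the functions $l\in L_2(\nu)^J$ that vanish at $0$ and $\tau_0$. On this space the map $l\mapsto\mathcal L\big((\rho_{0j}S_{0j}r_jl_{A_j})_j\big)$ is bounded. By (A2), the functions $(\ell_a\circ\Lambda_{0a})_a$ are dense in it, so the map takes values in $\mathcal T$. The leading term on $[0,\tau]$ is thus orthogonal to $H$, and the remainder contributes $o(d(\theta))$.

By (6), (7) and Lemma 3, the part on $(\tau,\tau_0)$ contributes at most
$$
Kd(\theta)\Big[\epsilon(\tau)+\big\||H|\,1\{s\in(\tau,\tau_0)\text{ or }t\in(\tau,\tau_0)\}\big\|\Big].
$$
The bracket tends to zero as $\tau\uparrow\tau_0$, which proves the claim.

*Conclusion.* Applying (10) to the components of $H$ gives the expansion in the theorem, with
$$
\zeta=-M^{-1}\iiint H(s,t,u)\,\psi_{\theta_0}(s,t)1\{W\le u\}\,d\nu(s)\,d\nu(t)\,d\Phi(u).\tag{11}
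$$
This function is bounded, and it is conditionally centred by (3).

Finally, let $\dot l$ be the score for $\vartheta$ with $Q$ and $\Lambda_0$ fixed. Differentiating $E_\vartheta[\psi_{(\vartheta,\Lambda_0)}1\{W\le u\}]=0$ shows that $E[\zeta\dot l']$ is the identity matrix. Hence $\Sigma$ is nonsingular. ∎

### 6.5. Proof of Corollary 1

The $2n$ subjects are i.i.d., with the law of a member of the ideal cell. So (E2) and the bounds involving $\nu_n$ and $\hat\tau_n$ remain valid. The only other property of the sample used to obtain the rate and the expansion is (E1).

Draw $n$ further independent copies of $\xi$, with order statistics $\xi'_{(i)}$. Attach to $\xi'_{(i)}$ an ideal cell whose other variables are maximally coupled with those of the $i$th actual pair. Up to their order, these ideal cells are i.i.d.

For $j=1,2$, the empirical distribution functions of $(\xi_{(2i-2+j)})_i$ and $(\xi'_{(i)})_i$ differ uniformly by $O_P(n^{-1/2})$. The following three quantities are therefore $O_P(\sqrt n)$:

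- the sum $\sum_i|\xi_{(2i-2+j)}-\xi'_{(i)}|$;
- the number of failed couplings;
- the largest number of indices $i$ for which a single threshold separates $\xi_{(2i-2+j)}$ from $\xi'_{(i)}$.

The function $\psi_\theta$ is uniformly bounded and Lipschitz in $(Z_1,Z_2)$. For $\psi_\theta-\psi_{\theta_0}$, both the bound and the Lipschitz constant tend to zero as $\theta\to\theta_0$. Both statements of (E1) therefore pass from the ideal cells to the actual pairs.

For the limit law, couple the $i$th actual pair instead with an ideal cell at $\xi_{(2i)}$. The three quantities above are now $O_P(1)$, so $\Psi_n(\theta_0)$ changes by $O_P(1/n)$ uniformly. Given the values of $\xi$, these cells are independent, and $\zeta$ is bounded and centred.

The function $\zeta$ is continuous in $W$ by (11), so $x\mapsto E[\zeta\zeta'\mid\xi=x]$ is bounded and continuous. The average conditional covariance thus converges to $\Sigma$, and the Lindeberg theorem applies. ∎

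### 6.6. Proof of Theorem 4

By an increasing change of each member's time scale, assume that $T_{01}$ and $T_{02}$ are uniform on $(0,1)$.

The complete-data scores are spanned by $B_1-\phi_1$ and by the bounded centred functions of $(\alpha,C_1,C_2)$, of $T_{01}$ and of $T_{02}$. Hence $\mathcal V$ is the infimum of $E\zeta^2$ over the square-integrable functions $\zeta$ of the observed cell that satisfy
$$
E[\zeta\mid\alpha,C_1,C_2]=0,\qquad E[\zeta\mid T_{01}]=E[\zeta\mid T_{02}]=0,\qquad E[\zeta B_1]=1.\tag{12}
$$

Note that $e^{\gamma_0}=\pi_{10}/\pi_{01}$. Put $G_j(s)=P(C_j\ge s)$, $o_1=\pi_{01}/\pi_{11}$, $o_2=\pi_{10}/\pi_{11}$ and
$$
w_j(s)=\frac{o_j(1+o_j)}{(o_j+1-s)^2}.
$$
With $w_j$ evaluated at $T_{0j}$, define
$$
\zeta_0=\frac{B_1(1-B_2)w_1}{\pi_{10}}-\frac{(1-B_1)B_2w_2}{\pi_{01}}+\frac{B_1B_2(w_2-w_1)}{\pi_{11}}.
$$
The variable $w_j(T_{0j})$ has mean $1$ and variance $1/\{3o_j(1+o_j)\}$. This gives $E\zeta_0^2=\mathcal V_0$.

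*Lower bound.* Let $\zeta$ satisfy (12). Given $(\alpha,C_1,B_1,T_{01})$ and $B_2=k$, the law of $(Y_2,\Delta_2)$ depends only on $k$. Let $a_k(y)$ and $b_k(y)$ be the averages of $\zeta$ under this law when $(Y_1,\Delta_1)$ equals $(y,1)$ and $(y,0)$, respectively.

Write $x=e^\alpha$ and $\bar c=c\wedge1$. After clearing denominators, $E[\zeta\mid\alpha,C_1=c]=0$ becomes
$$
b_0(c)+x\Big[b_1(c)+e^{\gamma_0}\Big\{\int_0^{\bar c}a_0+(1-\bar c)b_0(c)\Big\}\Big]
+x^2e^{\gamma_0}\Big\{\int_0^{\bar c}a_1+(1-\bar c)b_1(c)\Big\}=0.
$$
Since $\alpha$ is independent of $C_1$ and has at least three support points, all three coefficients vanish for $P_{C_1}$-almost every $c$. Thus
$$
b_0(c)=0,\qquad b_1(c)=-e^{\gamma_0}\int_0^{\bar c}a_0,\qquad
\int_0^{\bar c}a_1=e^{\gamma_0}(1-\bar c)\int_0^{\bar c}a_0.
$$
The last identity holds on a dense subset of $[0,1]$, however rare dropout is. By continuity it holds on all of $[0,1]$, and differentiation gives
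$$
a_1(s)=e^{\gamma_0}\Big\{(1-s)a_0(s)-\int_0^sa_0\Big\}.
$$

Now let
$$
z_k(s)=E[\zeta\mid B_1=1,B_2=k,T_{01}=s]=G_1(s)a_k(s)+\int_{(0,s)}b_k\,dP_{C_1},
$$
and put $\Gamma(s)=\int_0^sz_0$. Substitution and Fubini's theorem give
$$
z_0=G_1a_0,\qquad z_1(s)=e^{\gamma_0}\frac{d}{ds}\{(1-s)\Gamma(s)\}.
$$
The variable $\zeta(1-B_1)$ is independent of $T_{01}$ and has mean $-1$. So $E[\zeta\mid T_{01}]=0$ reads $\pi_{10}z_0+\pi_{11}z_1=1$. Integrating gives $\pi_{10}\Gamma(s)\{1+(1-s)/o_1\}=s$. Therefore
$$
z_0=\frac{w_1}{\pi_{10}},\qquad z_1=\frac{1-w_1}{\pi_{11}}.
$$

Together with $b_0=0$, this gives $E[\zeta(1-B_2)]=1$, and hence $E[\zeta B_2]=-1$. The same argument therefore applies to $-\zeta$ with the two members exchanged. It yields
$$
E[\zeta\mid B_1=0,B_2=1,T_{02}]=-\frac{w_2}{\pi_{01}},\qquad
E[\zeta\mid B_1=B_2=1,T_{02}]=\frac{w_2-1}{\pi_{11}}.
$$
These four conditional means coincide with those of $\zeta_0$. Hence $E[(\zeta-\zeta_0)\zeta_0]=0$, and $E\zeta^2\ge\mathcal V_0$.

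*Upper bound.* With $U_j$ evaluated at the true latency, put
$$
\bar N_j=\int_0^1\frac{w_j}{G_j}\,dN_j,\qquad \bar U_j=\int_0^1\frac{w_j}{G_j}\,dU_j,\qquad
\zeta^*=\frac{\bar N_1\bar U_2}{\pi_{10}}-\frac{\bar U_1\bar N_2}{\pi_{01}}.
$$
The first condition in (12) holds for $\zeta^*$ by Lemma 1.

We have $dU_j(s)=1\{Y_j\ge s\}\,ds-(1-s)\,dN_j(s)$ and
$$
\int_0^sw_j-(1-s)w_j(s)=o_j\{w_j(s)-1\}.
$$
Averaging over $C_j$ therefore turns $\bar N_j$ into $B_jw_j$, and $\bar U_j$ into $1-B_j+B_jo_j(w_j-1)$. It follows that
$$
E[\zeta^*\mid B_1,B_2,T_{01},T_{02}]=\zeta_0.
$$
Direct calculation gives $E[\zeta_0\mid T_{0j}]=0$ and $E[\zeta_0B_1]=1$. So $\zeta^*$ satisfies all of (12).

Finally, $G_j\ge1-\varepsilon\ge1/2$ on $[0,1]$. Hence $|\zeta^*-\zeta_0|\le K$ always, and $|\zeta^*-\zeta_0|\le K\varepsilon$ on $\{C_1\wedge C_2\ge1\}$. We conclude that
$$
\mathcal V\le E\zeta^{*2}=\mathcal V_0+E(\zeta^*-\zeta_0)^2\le\mathcal V_0+K\varepsilon.\qquad∎
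$$
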